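# On the Shapes of the Capacity Regions of Asynchronous Memoryless Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity region of a totally asynchronous memoryless multiple-access channel need not be convex. This paper asks which sets occur as such regions. It is shown that with $M$ users the region is $1/M$-convex: together with $a$ and $b$ it contains $p^Ma+(1-p)^Mb$ for all $p\in[0,1]$. Several converses are proved for compact, downward closed sets with non-empty interior. For two users, such a set is the capacity region of a channel with countable alphabets if and only if it is $1/2$-convex. For every $M$, it is a limit of capacity regions of channels with finite alphabets if and only if it is $1/M$-convex. It is then attained exactly, with countable alphabets, under a Hölder condition that cannot be dropped for three users. Finite alphabets force strict $1/M$-convexity, and this property characterizes the two-user polygons and the finite unions of boxes that they produce. As a consequence, the lack of synchronism reduces the rates of a finite channel by at most a factor $M^{M-1}$, and this constant is sharp.

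## 1 Introduction

The capacity region of a memoryless multiple-access channel is built from polytopes, one for each product input distribution. Synchronized users obtain the convex hull of the union of these polytopes [2, 3], and so do users whose time shifts are bounded [4]. When the shifts are arbitrary, only the union remains [5, 6]. The union need not be convex [7]. For example, two synchronized users of a collision channel can send $R_1+R_2\le1$ packets per slot, whereas unsynchronized users are confined to $\sqrt{R_1}+\sqrt{R_2}\le1$ [8].

Much is known about a single polytope. In [9] it is shown that its points may be approached by rate splitting. In [1] Marina and Rimoldi label and count the faces of a non-degenerated polytope, and attach a group decoding order to each face. In [10] Abbe determines which matroids are obtained from uniform binary inputs. Less is known about the union. In [11] Farkas and Kói prove a converse for general shift distributions and exhibit capacity regions lying between the union and its hull. We are not aware of earlier work that determines which shapes the union can have, or how far it can be from its hull.

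In this paper we address both questions. The answers depend on a weak form of convexity, called $1/M$-convexity, that every $M$-user region possesses. Consider compact, downward closed sets with non-empty interior. We show that no other condition is needed if there are two users and the alphabets may be countable. The same holds for any number of users and finite alphabets if an arbitrarily small error is tolerated. For three users, exact realization can fail at a sharp cusp on a coordinate axis.

Section 2 establishes $1/M$-convexity. Section 3 constructs channels with a prescribed region (Theorems 6 and 7). Section 4 contains the exact two-user characterization (Theorem 9) and the three-user exception. Section 5 treats exact realization with finite alphabets (Theorem 13). Section 6 determines the largest loss due to asynchronism (Theorem 14), and Section 7 summarizes the results.

## 2 A weak form of convexity

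Throughout, $M\ge2$, $[M]=\{1,\dots,M\}$, and information is measured in nats. A channel $W(y|x_1,\dots,x_M)$ is *discrete* if its alphabets are finite or countable, and *finite* if they are all finite. An *input* $P$ is a product distribution with finite support. For $S\subseteq[M]$ write $R(S)=\sum_{i\in S}R_i$, and let
$$f_P(S)=I(X_S;Y|X_{S^c}),\qquad \mathcal R[W;P]=\{R\in\mathbb R_+^M: R(S)\le f_P(S)\ \ \forall S\subseteq[M]\}.$$
Let $\mathcal C(W)$ be the closure of $\bigcup_P\mathcal R[W;P]$. For a finite channel the union is already closed.

The function $f_P$ is a *rank function*: it is nondecreasing, submodular, and zero on $\emptyset$ [12]. We use the fact that the polytope of a sum of rank functions is the Minkowski sum of their polytopes [13, Chapter 44].

The following identity underlies the converses of [5, 6].

**Lemma 1** Let the pairs $(U_i,X_i)$, $i\in[M]$, be independent and finitely valued. Let $P$ be the law of $X$, and let $f^u$ be the rank function of the law of $X$ given $U=u$. Then
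$$f_P(S)=I(U_S;Y|X_{S^c},U_{S^c})+\sum_u\Pr(U=u)f^u(S).\tag{1}$$

*Proof:* The law of $Y$ given $(X,U)$ depends only on $X$. Its law given $(X_{S^c},U_{S^c})$ depends only on $X_{S^c}$. Hence $f_P(S)=I(U_S,X_S;Y|X_{S^c},U_{S^c})$, and (1) is the chain rule. □

By *capacity region* we mean that of the totally asynchronous model of [11], with independent uniform shifts and average error probability. For finite channels it equals $\mathcal C(W)$ [5, 6, 9, 11]. Countable alphabets cause no difficulty.

**Lemma 2** The capacity region of every discrete channel $W$ is $\mathcal C(W)$.

*Proof:* For achievability, restrict the input alphabets to the support of $P$ and merge all outputs outside a finite set $\mathcal Y_0$. The rank function of this finite channel tends to $f_P$ as $\mathcal Y_0$ grows.

For the converse we use [11, Theorem 1]. It states that a code of length $n$ and error probability $P_e$ on a finite channel satisfies
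$$R(S)\le E f^U(S)+\epsilon_n,\qquad \epsilon_n=R([M])P_e+1/n.$$
Here $U_i$ is the position of user $i$ within its codeword. The $U_i$ are independent, so (1) gives $R(S)\le f_P(S)+\epsilon_n$ for the time-averaged input $P$.

A code for a discrete channel uses only a finite number $k$ of input tuples. Replace the output by the input tuple whenever $Y\notin\mathcal Y_0$. This gives a finite channel whose receiver can simulate $W$, and it increases $f_P(S)$ by at most $\Pr(Y\notin\mathcal Y_0)\ln k$. Letting $\mathcal Y_0$ grow, we obtain the same bound for $W$. Thus the tuple with entries $\max(R_i-\epsilon_n,0)$ lies in $\mathcal R[W;P]$. □

**Definition 3** A set $\mathcal K\subseteq\mathbb R_+^M$ is *$1/M$-convex* if $p^Ma+(1-p)^Mb\in\mathcal K$ for all $a,b\in\mathcal K$ and $p\in[0,1]$. It is a *corner* if it is compact, has non-empty interior, and contains $x$ whenever $0\le x\le y\in\mathcal K$. The *gauge* of a corner is $N(x)=\inf\{t>0:x\in t\mathcal K\}$, for $x\in\mathbb R_+^M$.

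This notion of convexity comes from the theory of quasi-normed spaces [14].

**Proposition 4** For every discrete channel, $\mathcal C(W)$ is $1/M$-convex. More generally, if $x^1,\dots,x^m\in\mathcal C(W)$ and $(t_1,\dots,t_m)$ is a probability vector, then $\sum_jt_j^Mx^j\in\mathcal C(W)$.

*Proof:* Since $\mathcal C(W)$ is closed, we may assume $x^j\in\mathcal R[W;P^j]$. Let each user independently choose $U_i=j$ with probability $t_j$ and then use $P^j_i$. Keeping only the constant tuples $u$ in (1), we get $f_P(S)\ge\sum_jt_j^Mx^j(S)$. □

In particular, $\mathcal C(W)$ is a corner whenever the largest rate of each user is positive and finite.

We collect some facts about a corner $\mathcal K$. Let $\|x\|=\sum_i|x_i|$ and $\Delta=\{x\ge0:\|x\|\le1\}$, and let $e_i$ be the $i$th unit vector. Fix $\rho,L>0$ with $\rho\Delta\subseteq\mathcal K\subseteq L\Delta$. The gauge is monotone and homogeneous, $\mathcal K=\{N\le1\}$, and $N(x)\le\|x\|/\rho$.

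The corner is $1/M$-convex iff
$$N(x+y)^{1/M}\le N(x)^{1/M}+N(y)^{1/M}\qquad\text{for all }x,y\ge0.\tag{2}$$
The "if" direction is immediate. For the other, take $a=x/N(x)$, $b=y/N(y)$, and $p/(1-p)=(N(x)/N(y))^{1/M}$. We call $\mathcal K$ *strictly* $1/M$-convex if (2) is strict for all nonzero $x,y$.

From (2) and monotonicity,
$$|N(x)^{1/M}-N(y)^{1/M}|\le(\|x-y\|/\rho)^{1/M}.\tag{3}$$
Hence a $1/M$-convex corner has a continuous gauge and is the closure of its interior.

## 3 Building a channel with a given region

We combine several channels into one. Each user names a *mode*, and data are delivered only if all users name the same one. Channels that deliver data only when the inputs pass a test also appear in [8, 15]. The difficulty here is that the choice of mode itself carries information. We make that information small by delivering long packets rarely.

Let $V_1,V_2,\dots$ be a finite or infinite list of finite channels with convex capacity regions $\mathcal K_j$, and let $n_j\ge2$ be integers. The *combined channel* $W$ is defined as follows. User $i$ sends $X_i=(J_i,Z_i)$, where $J_i$ is a mode and $Z_i$ is a word of $n_{J_i}$ input letters for $V_{J_i}$. If $J_1=\dots=J_M=j$, then with probability $1/n_j$ the output consists of $j$ and the result of sending the words over $n_j$ uses of $V_j$. In all other cases the output is $0$.

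For an input $P$, let $p_{ij}=\Pr(J_i=j)$ and $\lambda_j=\prod_ip_{ij}$. By Hölder's inequality,
$$\sum_j\lambda_j^{1/M}\le1.\tag{4}$$

**Lemma 5** The region $\mathcal C(W)$ of the combined channel contains every $\mathcal K_j$. For every input $P$,
$$\mathcal R[W;P]\subseteq\sum_j\lambda_j\mathcal K_j+\ell\Delta,\qquad \ell=\sum_j\frac{2\lambda_j}{n_j}\ln\frac1{\lambda_j}\le\frac{2}{\min_jn_j}.\tag{5}$$

*Proof:* If all users stay in mode $j$ and draw their letters independently from an input $P'$ of $V_j$, the polytope is $\mathcal R[V_j;P']$. This proves the first claim.

Let $F=j$ if the output contains the mode $j$, and let $F=0$ otherwise. Then
$$f_P(S)\le I(X;F)+\sum_j\frac{\lambda_j}{n_j}I(Z_S;Y|Z_{S^c},F=j).\tag{6}$$
Given $F=j$, the words $Z_1,\dots,Z_M$ are independent. Since $V_j$ is used without memory, the last mutual information is at most $\sum_{t=1}^{n_j}g_{jt}(S)$. Here $g_{jt}$ is the rank function of $V_j$ under the conditional law of the $t$th letters. The polytope of $n_j^{-1}\sum_tg_{jt}$ lies in $\mathcal K_j$, because $\mathcal K_j$ is convex.

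It remains to bound $I(X;F)$. Let $G=\Pr(F\ne0|X)$. This equals $1/n_j$ if all users name $j$, and $0$ if they disagree. Using $\ln z\le z-1$,
$$I(X;F)=\sum_j\frac{\lambda_j}{n_j}\ln\frac1{\lambda_j}+E\Big[(1-G)\ln\frac{1-G}{1-EG}\Big]\le\frac\ell2+\frac{\operatorname{Var}G}{1-EG}.$$
Since $G\le1/2$, the last term is at most $2\sum_j\lambda_j(1-\lambda_j)/n_j^2\le\ell/2$.

The rank function that equals $\ell$ on all non-empty sets has polytope $\ell\Delta$. The inclusion in (5) now follows from (6) and the Minkowski sum property. The bound on $\ell$ follows from $\lambda\ln(1/\lambda)\le\sqrt\lambda\le\lambda^{1/M}$ and (4). □

A *box* $[0,r]=\{x:0\le x\le r\}$ is the capacity region of a finite channel, namely $M$ parallel erasure channels of capacities $r_1,\dots,r_M$.

Given a $1/M$-convex corner $\mathcal K$, choose points $v^1,v^2,\dots$ with positive coordinates and $N(v^j)=1$, so that every such point is the limit of a subsequence. Put
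$$\delta_j=2^{-j},\qquad r^j=(1-\delta_j)^{M+1}v^j.\tag{7}$$
Since $N$ is continuous, every $x$ with $N(x)<1$ lies strictly below some $r^j$ in all coordinates. Thus the union of the boxes $[0,r^j]$ is dense in $\mathcal K$.

**Theorem 6** A corner $\mathcal K$ is $1/M$-convex iff for every $\epsilon\in(0,1)$ there is a finite channel $W$ with
$$(1-\epsilon)\mathcal K\subseteq\mathcal C(W)\subseteq(1+\epsilon)\mathcal K.$$

*Proof:* If such channels exist, their gauges satisfy (2) and converge pointwise to $N$. Hence $N$ satisfies (2).

Conversely, let $\mathcal K$ be $1/M$-convex. By compactness, finitely many of the boxes $[0,r^j]$ cover $(1-\epsilon)\mathcal K$. Combine the corresponding channels with all $n_j=n$. By (2) and (4), $\sum_j\lambda_jr^j\in\mathcal K$. Hence Lemma 5 gives $\mathcal C(W)\subseteq\mathcal K+(2/n)\Delta$. By (3), this set lies in $(1+\epsilon)\mathcal K$ for large $n$. □

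Call a corner *regular* if its gauge is Hölder continuous on $\Delta$ with some exponent $\theta\in(1/M,1]$. For a $1/M$-convex corner, (3) already gives the exponent $1/M$. Moreover, by monotonicity and homogeneity, every gauge is locally Lipschitz where all coordinates are positive. Regularity therefore restricts only the way $\mathcal K$ meets the coordinate hyperplanes.

**Theorem 7** A regular corner is the capacity region of a discrete channel iff it is $1/M$-convex.

*Proof:* Necessity is Proposition 4. For sufficiency, let $c$ be a Hölder constant of $N$ on $(L+1)\Delta$, which exists by homogeneity. Since $\theta>1/M$, there is a $c'$ with $(\lambda\ln(1/\lambda))^\theta\le c'\lambda^{1/M}$ on $[0,1]$.

Combine the channels of all the boxes $[0,r^j]$, choosing $n_j\ge2$ so that $cc'(2/n_j)^\theta\le\delta_j$. Then $\mathcal C(W)\supseteq\mathcal K$, since $\mathcal C(W)$ is closed.

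Let $R\in\mathcal R[W;P]$. By Lemma 5, $R\le x+y$ with $x=\sum_j\lambda_jr^j$, $y\in\ell\Delta$ and $\ell\le1$. By (2) and (4),
$$N(x)^{1/M}\le\sum_j(1-\delta_j)\lambda_j^{1/M}\le1.$$
In particular $N(x)\le N(x)^{1/M}$. As $z\mapsto z^\theta$ is subadditive,
$$N(R)\le N(x)+c\ell^\theta\le\sum_j(1-\delta_j)\lambda_j^{1/M}+\sum_j\delta_j\lambda_j^{1/M}\le1.$$
Hence $\mathcal C(W)\subseteq\mathcal K$. □

**Corollary 8** A corner that is a finite union of polytopes is the capacity region of a discrete channel iff it is $1/M$-convex.

*Proof:* Let the corner be $1/M$-convex, and replace each polytope by its downward closure. The corner is the closure of its interior, so the polytopes with empty interior may be discarded. Then $N$ is the minimum of finitely many gauges of convex corners, and is therefore Lipschitz. Apply Theorem 7. □

## 4 Two users versus three

The regularity assumption served to absorb the factor $\ln(1/\lambda_j)$ in (5). For two users we can remove this factor. We let packets occasionally pass when the modes disagree, so that a delivery is only bounded evidence of agreement. These extra deliveries raise the rates, so we allow them only for a user whose rate can bear the increase.

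**Theorem 9** A corner $\mathcal K\subset\mathbb R_+^2$ is the capacity region of a discrete two-user channel iff it is $1/2$-convex.

*Proof:* Necessity is Proposition 4. Let $\mathcal K$ be $1/2$-convex, and take $v^j$, $\delta_j$ and $r^j=(1-\delta_j)^3v^j$ from (7). Split the modes into $T_1=\{j:v^j_1\ge v^j_2\}$ and its complement $T_2$. Since $\|v^j\|\ge\rho$,
$$v^j\ge(\rho/2)e_i\qquad\text{for }j\in T_i.\tag{8}$$

Set $\gamma=\rho/L\le1$, $\kappa=\gamma\rho/16$ and $\phi_j=\kappa\delta_j/L\le1/2$. Choose integers $a_j$ so large that the numbers $\epsilon_{ij}=r^j_i/\ln a_j$ satisfy, for $i=1,2$,
$$\epsilon_{ij}\le\min\{2^{-j-1},\kappa\delta_j\},\qquad r^j_i+\epsilon_{3-i,j}\ln(1/\phi_j)\le(1-\delta_j)^2v^j_i.\tag{9}$$

*The channel.* User $i$ sends a mode $J_i$ and a packet $Z_i\in[a_{J_i}]$. Independently of the inputs, the channel selects the *link* $(i,j)$ with probability $\epsilon_{ij}$. With the remaining probability it outputs an erasure.

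The selected link $(i,j)$ is closed if $J_i\neq j$. If $J_i=j$ and the other user names mode $k$, the link is open with probability
$$\begin{cases}1,&k=j,\\ \phi_j,&k\in T_i\setminus\{j\},\\ 0,&\text{otherwise.}\end{cases}$$
The receiver sees $(i,j)$ and a symbol $Y_{ij}$. This symbol equals $Z_i$ if the link is open, and is an independent uniform element of $[a_j]$ if it is closed. The receiver is not told whether the link is open.

If both users stay in mode $j$ and send uniform packets, the polytope is $[0,r^j]$. Hence $\mathcal C(W)\supseteq\mathcal K$.

*A bound on the rates.* Fix an input, and let $p$ and $q$ be the laws of $J_1$ and $J_2$. Every $R$ in the polytope satisfies
$$R_1\le\sum_{i,j}\epsilon_{ij}I(X_1;Y_{ij}|X_2).$$
Recall that a mutual information is at most the average divergence of the conditional laws from any fixed law. For link $(1,j)$ we compare with the uniform law and use the convexity of divergence. This gives
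$$I(X_1;Y_{1j}|X_2)\le\Pr(\text{open})\ln a_j\le p_j\big(q_j+\phi_jq(T_1)\big)\ln a_j.$$
For link $(2,j)$, let $B$ indicate that the link is open. Given $X_2$, we have the Markov chain $X_1\to J_1\to B\to Y_{2j}$. Comparing with the Bernoulli$(\phi_j)$ law and using $-\ln(1-\phi_j)\le1$, we get
$$I(X_1;Y_{2j}|X_2)\le q_jI(J_1;B|J_2=j)\le q_j\big(p_j\ln(1/\phi_j)+p(T_1)\big).$$
Symmetric bounds hold for $R_2$.

Put
$$\alpha=\sum_j\delta_jp_j,\quad\beta=\sum_j\delta_jq_j,\quad p'_j=(1-\delta_j)p_j,\quad q'_j=(1-\delta_j)q_j.$$
We have $\phi_jr^j_i\le\kappa\delta_j$, $p\le2p'$ and $q\le2q'$. Together with (9), the bounds above yield $R\le x^1+x^2$, where
$$x^i=\sum_{j\in T_i}p'_jq'_jv^j+2\kappa\big(\alpha q'(T_i)+\beta p'(T_i)\big)e_i.$$

*Absorbing the last term.* We claim that
$$N(x^i)\le\big(p'(T_i)+\alpha/2\big)\big(q'(T_i)+\beta/2\big).\tag{10}$$
Write $\bar p=p'(T_i)$ and $\bar q=q'(T_i)$. By symmetry assume $\alpha\bar q\ge\beta\bar p$, so that the last term of $x^i$ is at most $4\kappa\alpha\bar q\,e_i$.

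Suppose first that $q'_m\ge\gamma\bar q$ for some $m\in T_i$. By (8),
$$4\kappa\alpha\bar q\,e_i\le\frac{8\kappa\alpha}{\gamma\rho}\,q'_mv^m=\frac\alpha2\,q'_mv^m.$$
The last term is therefore covered by increasing $p'_m$ by $\alpha/2$. Then (2) and the Cauchy–Schwarz inequality give $N(x^i)\le(\bar p+\alpha/2)\bar q$.

Otherwise $q'_j<\gamma\bar q$ for all $j\in T_i$, and
$$N(x^i)\le\frac{\|x^i\|}\rho\le\frac{L\gamma\bar p\bar q+4\kappa\alpha\bar q}\rho\le(\bar p+\alpha/2)\bar q.$$
This proves (10).

Finally, $\sum_jp'_j=1-\alpha$ and $\sum_jq'_j=1-\beta$. Hence each of the two factors in (10) sums to $1$ over $i=1,2$. By (2) and the Cauchy–Schwarz inequality,
$$N(R)^{1/2}\le N(x^1)^{1/2}+N(x^2)^{1/2}\le1.$$
Thus $\mathcal C(W)\subseteq\mathcal K$. □

The corresponding statement for three users is false. Hence regularity cannot be omitted from Theorem 7.

**Proposition 10** The $1/3$-convex corner
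$$\mathcal K=\{R\in\mathbb R_+^3:R_1^{1/3}+\max(R_2,R_3)^{1/3}\le1\}$$
is not the capacity region of any discrete channel.

*Proof:* The left side of the defining inequality is $N^{1/3}$. It is subadditive, so $\mathcal K$ is $1/3$-convex.

Suppose $\mathcal K=\mathcal C(W)$. Since $\mathcal K$ contains $(0,1,1)$ and $(1,0,0)$, there are an input $P$ with $f_P(\{2,3\})>3/2$ and inputs $P^k$ with $c_k=f_{P^k}(\{1\})\to1$. For small $s>0$, let each user independently use $P_i$ with probability $s$ and $P^k_i$ otherwise. Call the resulting rank function $f_{k,s}$. By (1), $f_{k,s}(\{1\})\ge(1-s)^3c_k$.

Fix $i\in\{2,3\}$ and put $r=\min\{f_{k,s}(\{i\}),2s^3\}$. For large $k$, the point $((1-s)^3c_k-r)e_1+re_i$ lies in the polytope of $f_{k,s}$, and hence in $\mathcal K$. Therefore
$$\limsup_kr^{1/3}\le1-\big((1-s)^3-2s^3\big)^{1/3}=s+O(s^3).$$
It follows that, as $s\to0$,
$$\limsup_kf_{k,s}(\{i\})\le s^3(1+o(1)),\qquad i=2,3.\tag{11}$$

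Merge output letters so that the output alphabet becomes finite while $f_P(\{2,3\})>3/2$ still holds. This preserves (11). For $(x_1,x_3)$ in the support of $P_1P_3$, let $A_k(\cdot|x_1,x_3)$ be the output law when $X_2\sim P^k_2$. Let $B(\cdot|x_1,x_3)$ be the output law when $X_2\sim P_2$. Passing to a subsequence, assume $A_k\to A$.

Keep in (1) only the term with input $P_1P_2^kP_3$. Since the inputs are independent,
$$f_{k,s}(\{3\})\ge s^2(1-s)I(X_3;Y|X_1),$$
where the right side is computed from $P_1P_3$ and $A_k$. Let $k\to\infty$ and then $s\to0$. By (11), this mutual information vanishes for $A$. Thus $A(\cdot|x_1,x_3)=A(\cdot|x_1)$.

Next write $f_{k,s}(\{2\})$ as an average of divergences, and keep only the event that all three users use $P$. We obtain
$$f_{k,s}(\{2\})\ge s^3E_PD\big(W(\cdot|X)\,\big\|\,sB(\cdot|X_1,X_3)+(1-s)A_k(\cdot|X_1,X_3)\big).$$
Divide by $s^3$, let $k\to\infty$, and then let $s\to0$. By (11) and the lower semicontinuity of divergence,
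$$1\ge E_PD\big(W(\cdot|X)\,\|\,A(\cdot|X_1)\big)\ge f_P(\{2,3\})>3/2,$$
a contradiction. □

## 5 Finite alphabets

For a finite channel, every point of the capacity region belongs to one of the polytopes. This rules out equality in (2). The proof examines which constraints can be tight at a mixture.

**Proposition 11** If $W$ is finite and $\mathcal C(W)$ is a corner, then $\mathcal C(W)$ is strictly $1/M$-convex.

*Proof:* Let $a\in\mathcal R[W;P^0]$, $b\in\mathcal R[W;P^1]$, $0<p<1$, and $R=p^Ma+(1-p)^Mb$. It suffices to show that $tR\in\mathcal C(W)$ for some $t>1$.

Let $f_p$ be the rank function obtained when each user independently takes $U_i=0$ with probability $p$, takes $U_i=1$ otherwise, and uses $P_i^{U_i}$. By (1), $R(S)\le f_p(S)$ for all $S$. Call a non-empty set $S$ *tight* if equality holds. If no set is tight, we are done. For a tight $S$, (1) implies the following.

(i) $a(S)=f_{P^0}(S)$ and $b(S)=f_{P^1}(S)$.

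(ii) $f^u(S)=0$ for every non-constant $u$.

(iii) The law of $(X_{S^c},Y)$ given $U=u$ does not depend on $u_S$.

By submodularity, as in the proof of [1, Lemma 2], a union of tight sets is tight. Let $T$ be the union of all of them, and let $S$ be tight. Take $i\in S$, and let $u$ have a $1$ in position $i$ and zeros elsewhere. The difference $f^u(T)-f^u(S)=I(X_{T\setminus S};Y|X_{T^c},U=u)$ depends only on the law in (iii). Hence
$$a(T)-a(S)\overset{\text{(i)}}=f_{P^0}(T)-f_{P^0}(S)\overset{\text{(iii)}}=f^u(T)-f^u(S)\overset{\text{(ii)}}=0.$$
Likewise $b(S)=b(T)$.

Put $\psi(z)=z^Ma(T)+(1-z)^Mb(T)$. Then every tight $S$ satisfies $R(S)=\psi(p)$, and $f_z(S)\ge\psi(z)$ for all $z\in[0,1]$.

If $\psi\equiv0$, scaling $R$ does not affect the tight constraints, and we are done. Otherwise $\psi$ is strictly convex, so there are points $z$ arbitrarily close to $p$ with $\psi(z)>\psi(p)$. For such a $z$ we have $f_z(S)>R(S)$ for every tight $S$. If $z$ is close enough to $p$, the same holds by continuity for every other non-empty $S$. Thus the polytope of $f_z$ contains $tR$ for some $t>1$. □

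Strictness leaves enough room to absorb the term $\ell\Delta$ of Lemma 5 with finitely many modes.

**Lemma 12** Let $\mathcal K=\mathcal K_1\cup\dots\cup\mathcal K_m$ be a strictly $1/M$-convex corner, where each $\mathcal K_j$ is convex and is the capacity region of a finite channel. Then $\mathcal K$ is the capacity region of a finite channel.

*Proof:* As in Corollary 8, discard the $\mathcal K_j$ with empty interior. Choose $\rho$ so that $\rho\Delta\subseteq\mathcal K_j$ for all remaining $j$. Combine the channels with all $n_j=n$. We show that for large $n$ the right side of (5) always lies in $\mathcal K$.

Let $k$ maximize $\lambda_k$, and put $s=1-\lambda_k$. For every user $i$ we have $\sum_{j\ne k}p_{ij}\le s$. Hence
$$\sum_{j\ne k}\sqrt{\lambda_j}\le\sum_{j\ne k}\sqrt{p_{1j}p_{2j}}\le s,\qquad\sum_{j\ne k}\lambda_j\le s^2.$$
Together with $\lambda_k\ln(1/\lambda_k)\le s$, this gives $\ell\le4s/n$.

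Put $s_0=\rho/(2L)$. If $s\le s_0$ and $n\ge8/\rho$, the right side of (5) lies in
$$(1-s)\mathcal K_k+(Ls^2+4s/n)\Delta\subseteq(1-s)\mathcal K_k+s\rho\Delta\subseteq\mathcal K_k.$$

Now consider the points $x=\sum_j\lambda_jx^j$, with $x^j\in\mathcal K_j$, that arise from mode distributions with $s\ge s_0$. They form a compact set that does not depend on $n$. If at least two terms of the sum are nonzero, then $N(x)<1$ by strictness and (4). Otherwise $N(x)\le1-s_0$. So the maximum of $N$ on this set is less than $1$. By (3), for large $n$ the sum of this set and $(4/n)\Delta$ lies in $\mathcal K$. □

**Theorem 13** Let the corner $\mathcal K\subset\mathbb R_+^M$ be a finite union of boxes, or let $M=2$ and let it be a finite union of polygons. Then $\mathcal K$ is the capacity region of a finite channel iff it is strictly $1/M$-convex.

*Proof:* Necessity is Proposition 11. For boxes, sufficiency is Lemma 12.

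A polygonal corner is a finite union of downward closures of segments. Each such closure is either a box, or the Minkowski sum of a box and a triangle with vertices $0$, $c_1e_1$, $c_2e_2$. By Lemma 12 it suffices to realize these convex sets.

Using two finite channels in parallel adds their regions. Indeed, the rank function is at most the sum of those of the two marginal inputs, with equality when the marginals are independent. Erasing the output with a fixed probability scales a region down. Hence the convex regions of finite channels are closed under sums and positive multiples. By symmetry between the users, it remains to realize the triangle $\{R\ge0:R_1+R_2/\beta\le\ln2\}$ for $0<\beta\le1$.

Let user 1 send two bits $(J,Z)$ and let user 2 send a bit $X_2$. Put $Y=Z$ if $J=0$ and $Y=Z\oplus X_2\oplus\xi$ if $J=1$. Here $\xi$ is an independent noise bit of entropy $(1-\beta)\ln2$. With $t=\Pr(J=1)$, every point of the polytope satisfies
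$$R_2\le t\beta\ln2,\qquad R_1+R_2\le(1-t(1-\beta))\ln2.$$
Adding $1/\beta-1$ times the first inequality to the second gives $R_1+R_2/\beta\le\ln2$. If $Z$ and $X_2$ are uniform and independent of $J$, the polytope has the vertex $((1-t)\ln2,\,t\beta\ln2)$. These vertices trace the whole hypotenuse. □

For example, let $0<c<1$ and consider the L-shaped set $[0,(1,c)]\cup[0,(c,1)]$. The only mixtures that can leave it are dominated by $(p^2+q^2c,\ p^2c+q^2)$, where $q=1-p$. For $1/2\le p<1$, this point belongs to the set iff $q/(1+p)\le c$, and the worst case is $p=1/2$. Hence the set is the capacity region of a discrete channel iff $c\ge1/3$, and of a finite channel iff $c>1/3$.

## 6 The price of asynchronism

We can now compare the asynchronous capacity region of a finite channel with the synchronous one, which is $\operatorname{conv}\mathcal C(W)$. The first half of the proof is the usual estimate for the convex hull of a quasi-norm ball.

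**Theorem 14** Every finite $M$-user channel satisfies
$$\operatorname{conv}\mathcal C(W)\subseteq M^{M-1}\,\mathcal C(W).$$
No smaller constant works for all such channels.

*Proof:* The set $\mathcal C(W)$ is connected. By the Fenchel–Eggleston theorem [16], every $x$ in its hull is a convex combination $\sum_{j=1}^M\mu_jx^j$ of $M$ of its points. Put $\sigma=\sum_j\mu_j^{1/M}$, so that $\sigma\le M^{1-1/M}$ by concavity. Proposition 4 with $t_j=\mu_j^{1/M}/\sigma$ gives $x/\sigma^M\in\mathcal C(W)$. This proves the inclusion.

For sharpness, combine the channels of the $M$ segments $[0,e_j]$, with all $n_j=n$. In this channel, user $j$ is heard only when every user names $j$. The hull contains $(1/M,\dots,1/M)$. On the other hand, (4) shows that some $\lambda_j$ is at most $M^{-M}$. By (5), $(r,\dots,r)\in\mathcal C(W)$ forces $r\le M^{-M}+2/n$. Now let $n\to\infty$. □

Thus two users never lose more than half of their rates. If their individual capacities are $C_1,C_2>0$, Proposition 4 shows that the region contains all pairs with $\sqrt{R_1/C_1}+\sqrt{R_2/C_2}\le1$. In this sense the collision channel of [8] is the worst two-user channel. For many users it is far from the worst, since its equal-rate point loses only a factor $(1-1/M)^{-(M-1)}<e$.

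## 7 Summary

Every asynchronous capacity region of an $M$-user discrete memoryless channel is $1/M$-convex. We have shown that, among corners, this property characterizes the capacity regions exactly for two users, and up to an arbitrarily small error for any number of users. It also yields the sharp worst-case loss $M^{M-1}$ for finite channels. Table 1 lists the characterizations.

**Table 1:** Which corners are asynchronous capacity regions.

| Users | Corners considered | Alphabets | Realization | Necessary and sufficient condition |
|---|---|---|---|---|
| $2$ | all | countable | exact | $1/2$-convex |
| $M$ | all | finite | within $1\pm\epsilon$, for every $\epsilon$ | $1/M$-convex |
| $M$ | regular, or finite unions of polytopes | countable | exact | $1/M$-convex |
| $2$ | finite unions of polygons | finite | exact | strictly $1/2$-convex |
| $M$ | finite unions of boxes | finite | exact | strictly $1/M$-convex |

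We have not characterized the non-regular corners that occur exactly for $M\ge3$. Proposition 10 shows that for $M=3$ they must satisfy a further condition. Exact realization with finite alphabets is characterized here only for the sets in the last two rows and those covered by Lemma 12.
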